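\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{booktabs}

\newcommand{\mB}{\mathbf{B}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\nrm}[1]{\left\| #1\right\|}

\title{Sharp Asymptotic Error Constants for Spectral Methods for Parameterized
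Matrix Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We compare the Galerkin and Gauss pseudospectral approximations to the solution
of $A(s)x(s)=b(s)$, where $A$ and $b$ are analytic, $A$ is nonsingular on
$[-1,1]$, and the weight function is positive almost everywhere. The two methods
are known to be different truncations of one infinite system. We show that the
difference of the truncated matrices, written in reverse order, converges in
norm to a Hankel operator independent of the weight, and we find the resulting
$L^2$ error constants as the order $n$ tends to infinity. For rational $A$ and
$b$, the pseudospectral error is asymptotically at most $\sqrt2$ times the error
of the best polynomial, whatever the size and conditioning of $A$, and $\sqrt2$
is attained. For general analytic data this bound holds along a subsequence. On
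solutions whose best approximation errors are at most $\rho^{-k}$ for $k\ge n$,
the worst pseudospectral error is $(\sqrt{1+\rho^{-2}}+o(1))\rho^{-n}$, and no
deterministic method that sees only $n$ values of the solution has a smaller
constant. We also find the limiting quasi-optimality constant of the Galerkin
method. That method converges for all such weights and all analytic $b$ if and
only if a block Toeplitz operator built from $A$ is invertible.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{SHARP ERROR CONSTANTS}{SPECTRAL METHODS FOR MATRIX EQUATIONS}

\section{Introduction}
We study polynomial approximation of the solution of a linear system
$A(s)x(s)=b(s)$ whose data are analytic in a parameter $s\in[-1,1]$, with $A(s)$
nonsingular. Discretized differential equations with an uncertain input are the
usual source of such systems. The two standard approaches are Galerkin
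projection~\cite{Babuska04,Ghanem91}, which leads to one large coupled system,
and the pseudospectral or collocation method~\cite{Xiu05}, which solves the
original system at the $n$ Gauss points of a weight function.

Constantine, Gleich, and Iaccarino~\cite{CGI} described both methods in terms of
the Jacobi matrix of the weight. By their Theorem~4.7 and Corollary~4.4, the
Galerkin method applies $A$ to the infinite Jacobi matrix and then truncates,
while the pseudospectral method performs these steps in the opposite order. They
asked whether the order matters. Their answer, in Theorems~5.2 and~5.3, is the
error bound $C\rho^{-n}$ for both methods, with an unspecified $C$ and any
$\rho$ smaller than the parameter $\rho^\ast$ of the ellipse of analyticity of
$x$. A related factorization for several parameters appears in~\cite{CGI2}.

Bounds of this form cannot separate the two methods, or compare either with the
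$L^2$ error $E_n$ of the best polynomial of degree less than $n$. The same is
true of the Erd\H{o}s--Tur\'an inequality~\cite{ET37}, which bounds the
interpolation error by the best \emph{uniform} error. The closest comparisons
with $E_n$ that we know concern the Lanczos method for matrix functions, which
is Gauss interpolation for a discrete measure. Amsel et al.~\cite{Amsel24} treat
rational functions with $q$ real poles outside the spectral interval; their
constant is $q$ times a product of $q$ condition numbers, and they lose $q-1$
degrees. For Stieltjes functions Schweitzer~\cite{Schweitzer25} obtained the
constant $1+\kappa^2$, where $\kappa$ is the condition number. Chen and
Persson~\cite{CP26} reduced it to $(\kappa^{1/2}+\kappa^{-1/2})/2$ and proved
that this is optimal among bounds valid for all measures.

We fix a weight that is positive almost everywhere, as in~\cite{CGI}, and let
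$n\to\infty$. In this regime the condition number disappears from the
pseudospectral error, and the constants can be found exactly. If $x$ is rational
and not a polynomial, then the pseudospectral approximation $x_{p,n}$ satisfies
\begin{equation}
\label{eq:intro}
\nrm{x-x_{p,n}}^2=(1+o(1))\,(E_n^2+E_{n+1}^2)\le(2+o(1))\,E_n^2 .
\end{equation}
The poles may be complex or multiple, and no degree is lost. The formula also
holds when the singularities of $x$ that limit convergence are poles, and for
Stieltjes functions. A version with a remainder term holds for every analytic
$x$. From it we show that, on a natural class of analytic functions, the
pseudospectral method has the smallest asymptotic worst-case error of all
deterministic methods based on $n$ values of $x$. Such comparisons are usually
made only up to constant factors and oversampling; see~\cite{DKU23}. Unlike the
Lanczos bounds above, our error constants are asymptotic and say nothing about a
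fixed small $n$.

The Galerkin method behaves differently. Its worst ratio of error to $E_n$ tends
to $(1+\|\mT^{-1}\mB\|^2)^{1/2}$, where $\mT$ and $\mB$ are block Toeplitz and
Hankel operators determined by $A$ alone, provided that $\mT$ is invertible. If
$\mT$ is not invertible, the method fails for a Chebyshev weight and a suitable
analytic $b$. This can happen for symmetric $2\times2$ matrices. The existence
claim in section~3.5 of~\cite{CGI} and its Theorem~5.2 therefore need a
hypothesis beyond nonsingularity, and we identify it. Our numbering and
statements refer to the arXiv version of~\cite{CGI}. Loss of dynamical stability
under Galerkin projection is a related, known phenomenon~\cite{Pulch17}.

Several of our tools are classical. For Chebyshev points, the reflection of
coefficients behind \eqref{eq:intro} is the familiar aliasing
identity~\cite{Trefethen13}. Limits of the entries of functions of a Jacobi
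matrix go back to Nevai~\cite{Nevai79}. Reversing a truncated matrix and
separating a compact part is the standard approach to finite sections of
Toeplitz operators~\cite{BS99,Widom76}, and our stability criterion is an
application of that approach. Our lower bound begins with the usual device of a
function that vanishes at the sample points~\cite{NW08}.

Section~\ref{sec:problem} states our assumptions, and
section~\ref{sec:spectral} recalls the methods and collects facts about
orthogonal polynomials. Section~\ref{sec:connections} compares the two
truncations. The error estimates are in section~\ref{sec:error}, and
section~\ref{sec:examples} works out two examples in closed form.
Table~\ref{tab:notation} lists the notation.

\begin{table}
\centering
\caption{Notation. Indices of vectors and matrices start at $0$. The letters $C$
and $c$ denote positive constants that may change from line to line.}
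\label{tab:notation}
\begin{tabular}{cl}
\toprule
\textbf{Notation} & \textbf{Meaning}\\
\midrule
$\ip{\cdot}$, $\ip{\cdot}_n$ & integral against $w$, and its $n$-point Gauss approximation\\
$|\cdot|$ & Euclidean norm of a vector, spectral norm of a matrix\\
$\nrm{f}$, $\nrm{f}_\infty$ & $\ip{|f|^2}^{1/2}$ and $\max_{[-1,1]}|f|$\\
$\nrm{\vv}$, $\nrm{\mT}$ & $\ell^2$ norm of a sequence, and the induced operator norm\\
$\PP_n$ & scalar or vector polynomials of degree at most $n$; $\PP_{-1}=\{0\}$\\
$T_k$, $U_k$ & Chebyshev polynomials of the first and second kinds\\
\bottomrule
\end{tabular}
\end{table}

\section{Parameterized Matrix Equations}
\label{sec:problem}
Throughout, $w$ is positive almost everywhere on $[-1,1]$ and has integral one.
The functions $A:[-1,1]\to\RR^{N\times N}$ and $b:[-1,1]\to\RR^N$ are
\emph{analytic}, meaning that they extend analytically to a complex
neighborhood of the interval. The matrix $A(s)$ is nonsingular for every
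$s\in[-1,1]$, and $x$ solves
\begin{equation}
\label{eq:main}
A(s)x(s)=b(s).
\end{equation}
By Cramer's rule $x$ is analytic, and it is meromorphic in any larger domain
where $A$ and $b$ are meromorphic.

Let $\cE_\rho$ be the interior of the ellipse with foci $\pm1$ and sum of
semi-axes $\rho$. Let $\rho^\ast\in(1,\infty]$ be the supremum of the $\rho$ for
which $x$ is analytic in $\cE_\rho$. We use two theorems of
Bernstein~\cite{Trefethen13}. If $f$ is analytic in $\cE_{\rho'}$ and
$1<\rho<\rho'$, then
\begin{equation}
\label{eq:bernstein}
\min_{p\in\PP_{j-1}}\nrm{f-p}_\infty\le C\rho^{-j},\qquad j\ge0 .
\end{equation}
If $p\in\PP_k$, then $|p(z)|\le\rho^k\nrm{p}_\infty$ on the closure of
$\cE_\rho$.

For a continuous scalar, vector, or matrix function $f$, put
\[
\hat f_k=\frac1\pi\int_0^\pi f(\cos\theta)\cos k\theta\,d\theta,
\qquad k\in\mathbb{Z}.
\]
These coefficients do not depend on $w$. They decay geometrically when $f$ is
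analytic. Our model of a simple pole is
\begin{equation}
\label{eq:kernel}
g_t(s)=\frac{1-t^2}{1-2ts+t^2}=1+2\sum_{k\ge1}t^kT_k(s),\qquad 0<|t|<1,
\end{equation}
with $t$ complex. It is a constant multiple of $1/(z-s)$, where
$z=(t+t^{-1})/2$, and its coefficients $\hat f_k$ are $t^{|k|}$.

\section{Spectral Methods}
\label{sec:spectral}
This section fixes notation and proves three preliminary lemmas.

\subsection{Orthogonal Polynomials and Gauss Quadrature}
The orthonormal polynomials $\pi_k$ of $w$ satisfy
\begin{equation}
\label{eq:3term}
\beta_{k+1}\pi_{k+1}(s)=(s-\alpha_k)\pi_k(s)-\beta_k\pi_{k-1}(s),
\end{equation}
with $\beta_k>0$, $\pi_0=1$, and $\pi_k=0$ for $k<0$. The Jacobi matrix $\mJ_n$
is symmetric and tridiagonal, with diagonal $\alpha_0,\dots,\alpha_{n-1}$ and
off-diagonal $\beta_1,\dots,\beta_{n-1}$. Its eigenvalues
$\lambda_0,\dots,\lambda_{n-1}\in(-1,1)$ are the zeros of $\pi_n$. The Gauss
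rule at these points has positive weights, is exact on $\PP_{2n-1}$, and
satisfies
\begin{equation}
\label{eq:fJ}
\ip{f\pi_k\pi_l}_n=\ve_k^Tf(\mJ_n)\ve_l,\qquad 0\le k,l<n;
\end{equation}
see~\cite[Lemma~4.1]{CGI}. Rakhmanov's theorem~\cite{Rakhmanov83,MNT85} states
that $\alpha_k\to0$ and $\beta_k\to1/2$ whenever $w>0$ almost everywhere. Thus
\[
\delta_n\equiv\sup_{k\ge n/2}\left(|\alpha_k|+|\beta_k-\tfrac12|\right)\to0 .
\]
For the Legendre weight, $\alpha_k=0$ and $\beta_k^2=k^2/(4k^2-1)$, so
$\delta_n=O(n^{-2})$.

\begin{lemma}
\label{lem:recurrence}
For each $r>1$ there are $\eta_r,C_r>0$ with the following property. Let $\mX$
be a real symmetric matrix of any size with $|\mX|\le1$, and suppose that
vectors $\vy_0,\vy_1,\dots$ and numbers $h_j\ge0$ satisfy
\[
|\vy_{j+1}-2\mX\vy_j+\vy_{j-1}|\le\eta_r(|\vy_j|+|\vy_{j-1}|)+h_j,\qquad j\ge1 .
\]
Then
$\sum_{j\ge0}r^{-j}|\vy_j|\le C_r\bigl(|\vy_0|+|\vy_1|+\sum_{j\ge1}r^{-j}h_j\bigr)$.
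\end{lemma}

\begin{proof}
Put $\vf_j=\vy_{j+1}-2\mX\vy_j+\vy_{j-1}$. With $U_{-1}=0$, induction gives
\[
\vy_j=U_{j-1}(\mX)\vy_1-U_{j-2}(\mX)\vy_0+\sum_{k=1}^{j-1}U_{j-1-k}(\mX)\vf_k,
\qquad j\ge1 .
\]
We have $|U_k(\mX)|\le k+1$. Let $K=\sum_{k\ge0}(k+1)r^{-k}$ and
$Y_m=\sum_{j\le m}r^{-j}|\vy_j|$. Summing the formula gives
\[
Y_m\le2K\Bigl(|\vy_0|+|\vy_1|+\sum_{j\ge1}r^{-j}h_j\Bigr)+2K\eta_rY_m .
\]
Take $\eta_r=1/(4K)$ and $C_r=4K$, and let $m\to\infty$.
\end{proof}

To apply the lemma, let $\vy_k=\pi_k(\mX)\vy_0$ and suppose that
$\delta_n\le1/4$ and $k\ge n/2$. By \eqref{eq:3term},
$|\vy_{k+1}|\le5|\vy_k|+3|\vy_{k-1}|$, and so
\begin{equation}
\label{eq:defect}
\begin{aligned}
|\vy_{k+1}-2\mX\vy_k+\vy_{k-1}|
&=|(1-2\beta_{k+1})\vy_{k+1}-2\alpha_k\vy_k+(1-2\beta_k)\vy_{k-1}|\\
&\le12\delta_n(|\vy_k|+|\vy_{k-1}|).
\end{aligned}
\end{equation}
Taking for $\mX$ a scalar $s\in[-1,1]$ and starting the sequence at a
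sufficiently large index, we recover the known bound
\begin{equation}
\label{eq:growth}
\nrm{\pi_k}_\infty\le Cr^k\qquad\text{for every }r>1,\text{ with }C=C(w,r).
\end{equation}

\begin{lemma}
\label{lem:entries}
Let $f$ be continuous, and fix integers $i,j$. As $n\to\infty$,
\[
\ip{f\pi_{n+i}\pi_{n+j}}\to\hat f_{i-j},
\]
and, if $i,j\ge0$,
\[
\ip{f\pi_{n-1-i}\pi_{n-1-j}}_n\to\hat f_{i-j}-\hat f_{i+j+2}.
\]
\end{lemma}

\begin{proof}
Every expression is linear in $f$ and bounded by $2\nrm{f}_\infty$, so by the
Weierstrass theorem we may take $f=s^m$. The left sides are then entries of
$\mJ_\infty^m$ and $\mJ_n^m$. Each is a fixed polynomial in recurrence
coefficients whose indices lie within a bounded distance of $n$. In the limit
we obtain entries of the $m$th power of the tridiagonal matrix with diagonal $0$
and off-diagonal $1/2$. This matrix is indexed by $\mathbb{Z}$ in the first case
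and by $\{0,1,\dots\}$ in the second. It represents multiplication by
$\cos\theta$ in the bases $e^{\ii k\theta}$ and $\sin(k+1)\theta$, respectively,
which gives the stated limits.
\end{proof}

\subsection{Fourier Series}
Write $\vc_k=\ip{x\pi_k}$, let $P_nx=\sum_{k<n}\vc_k\pi_k$, and put
\[
\vc^{(n)}=(\vc_n,\vc_{n+1},\dots),\qquad
E_n=E_n(x)=\nrm{x-P_nx}=\|\vc^{(n)}\| .
\]
No element of $\PP_{n-1}$ has error smaller than $E_n$. By
\eqref{eq:bernstein}, $E_n=O(\rho^{-n})$ for $1<\rho<\rho^\ast$. Since
$\nrm{\pi_n}=1$, every continuous $f$ satisfies
\begin{equation}
\label{eq:tailprod}
E_{n+j}(\pi_nf)\le\min_{p\in\PP_{j-1}}\nrm{f-p}_\infty,\qquad j\ge0 .
\end{equation}

\begin{lemma}
\label{lem:pole}
Let $0<|t|<1$ and $z=(t+t^{-1})/2$. Then
\begin{equation}
\label{eq:polebound}
|\ip{g_t\pi_k\pi_l}|\le\frac{2|t|^{|k-l|}}{1-|t|},\qquad
\ip{g_t\omega\pi_k}=\omega(z)\ip{g_t\pi_k}\quad\text{for }\omega\in\PP_k .
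\end{equation}
If $\ip{g_t\pi_n^2}\ne0$, which holds for all large $n$, then
$\ip{g_t\pi_n}\neq0$ and
\[
\mu_{n,j}\equiv\frac{\ip{g_t\pi_{n+j}}}{\ip{g_t\pi_n}}
=\frac{\ip{g_t\pi_n\pi_{n+j}}}{\ip{g_t\pi_n^2}},\qquad j\ge0 .
\]
Moreover $\mu_{n,j}\to t^j$ as $n\to\infty$, and $|\mu_{n,j}|\le C|t|^j$ for all
large $n$ and all $j$.
\end{lemma}

\begin{proof}
The quantity $\ip{T_m\pi_k\pi_l}$ vanishes for $m<|k-l|$ and has modulus at most
one otherwise. With \eqref{eq:kernel}, this gives the inequality. The identity
holds because $(\omega(s)-\omega(z))g_t(s)$ belongs to $\PP_{k-1}$. The other
assertions follow by taking $\omega=\pi_n$ and using Lemma~\ref{lem:entries}.
\end{proof}

\subsection{Pseudospectral and Galerkin Methods}
The pseudospectral approximation is
\[
x_{p,n}=L_nx\equiv\sum_{k<n}\ip{x\pi_k}_n\pi_k .
\]
It is the polynomial that interpolates $x$ at the Gauss
points~\cite[Theorem~3.2]{CGI}, so it requires $n$ solutions of
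\eqref{eq:main}. Exactness of the Gauss rule gives
$\nrm{L_nf}^2=\ip{|f|^2}_n\le\nrm{f}_\infty^2$.

A Galerkin approximation is a polynomial $x_{g,n}\in\PP_{n-1}$ such that
\begin{equation}
\label{eq:galerkin}
P_n(Ax_{g,n}-b)=0 .
\end{equation}
We do not assume that it exists or is unique.

\section{Connections Between the Two Truncations}
\label{sec:connections}
The two methods differ mainly in the coefficients of highest degree, so we list
the unknowns from degree $n-1$ down to degree $0$. Define matrices with
$N\times N$ blocks by
\begin{align*}
\mG_n&=\bigl[\ip{A\pi_{n-1-i}\pi_{n-1-j}}\bigr]_{0\le i,j<n},\\
\mS_n&=\bigl[\ip{A\pi_{n-1-i}\pi_{n-1-j}}_n\bigr]_{0\le i,j<n},\\
\mB_n&=\bigl[\ip{A\pi_{n-1-i}\pi_{n+j}}\bigr]_{0\le i<n,\ j\ge0}.
\end{align*}
Up to the order of rows and columns, $\mG_n$ and $\mS_n$ are the matrices
$[A]_n(\mJ_\infty)$ and $A(\mJ_n)$ of the Galerkin and pseudospectral systems
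in~\cite{CGI}. The matrix $\mB_n$ couples the retained coefficients to the
discarded ones. We pad these matrices, and their inverses when they exist, with
zeros, so that all act on the space $\ell^2$ of sequences of vectors in $\RR^N$.
On the same space define
\begin{equation}
\label{eq:THB}
\mT=[\hat A_{i-j}]_{i,j\ge0},\qquad
\mH=[\hat A_{i+j+2}]_{i,j\ge0},\qquad
\mB=[\hat A_{i+j+1}]_{i,j\ge0}.
\end{equation}

Each of these six operators is a submatrix of multiplication by $A$ in an
orthonormal basis, so its norm is at most $\nrm{A}_\infty$. The matrix $\mS_n$
is orthogonally similar to $\mathrm{diag}(A(\lambda_k))$. The operator
$\mS\equiv\mT-\mH$ is multiplication by $A$ in the basis $\{U_k\}$, which is
orthonormal for the weight $\frac2\pi\sqrt{1-s^2}$. Hence $\mS_n$ and $\mS$ are
invertible, and their inverses are obtained by replacing $A$ with $A^{-1}$.

\begin{theorem}
\label{thm:connections}
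Let $A$ be continuous and nonsingular on $[-1,1]$. Then $\mH$ and $\mB$ are
compact, and
\begin{equation}
\label{eq:limits}
\nrm{\mG_n-\mS_n-\mH}\to0,\qquad\nrm{\mB_n-\mB}\to0 .
\end{equation}
If $\mT$ is invertible, then $\mG_n$ is nonsingular for all large $n$, the
inverses are uniformly bounded, and
\begin{equation}
\label{eq:GB}
\|\mG_n^{-1}\mB_n-\mT^{-1}\mB\|\to0 .
\end{equation}
If $\mT$ is not invertible, then the smallest singular value of the
$Nn\times Nn$ matrix $\mG_n$ tends to zero.
\end{theorem}

\begin{proof}
Suppose first that $A$ is any matrix polynomial of degree $m$. By exactness of
the Gauss rule, the $(i,j)$ block of $\mG_n-\mS_n$ vanishes for $i+j\ge m-1$. By
orthogonality, that of $\mB_n$ vanishes for $i+j\ge m$. The operators $\mH$ and
$\mB$ have the same zero blocks, and the finitely many remaining blocks converge
by Lemma~\ref{lem:entries}. This proves \eqref{eq:limits}, with limits of finite
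rank. Also, $\mS_n$ has fixed bandwidth and its blocks converge to those of
$\mS$, so $\mS_n\to\mS$ strongly. Uniform approximation by polynomials extends
\eqref{eq:limits}, compactness, and strong convergence to all continuous matrix
functions. Applying this to $A^{-1}$ shows that $\mS_n^{-1}\to\mS^{-1}$
strongly.

A bounded, strongly convergent sequence converges in norm after multiplication
on the right by a compact operator. Therefore, in norm,
\[
\mF_n\equiv\mI+\mS_n^{-1}(\mG_n-\mS_n)\to\mI+\mS^{-1}\mH=\mS^{-1}\mT,
\qquad\mS_n^{-1}\mB_n\to\mS^{-1}\mB .
\]
The operator $\mF_n$ equals $\mS_n^{-1}\mG_n$ on the first $n$ blocks and the
identity on the rest. If $\mT$ is invertible, then $\mF_n^{-1}\to\mT^{-1}\mS$ in
norm, and $\mG_n^{-1}=\mF_n^{-1}\mS_n^{-1}$. This gives the uniform bound and
\eqref{eq:GB}. Conversely, if the $\mG_n^{-1}$ exist and are bounded along a
subsequence, then so are the $\mF_n^{-1}$. A Neumann series then shows that the
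limit $\mS^{-1}\mT$ is invertible.
\end{proof}

The two matrices coincide when $A$ has degree at most
one~\cite[Corollary~4.3]{CGI}. We obtain a converse.

\begin{corollary}
For every weight that is positive almost everywhere,
$\nrm{\mG_n-\mS_n}\to\nrm{\mH}$. The limit is zero if and only if $A$ is a
polynomial of degree at most one.
\end{corollary}

\begin{proof}
The limit follows from \eqref{eq:limits}, and $\mH=0$ exactly when $\hat A_k=0$
for all $k\ge2$.
\end{proof}

For the pseudospectral method we also need to know what becomes of the discarded
modes. The next lemma shows that interpolation asymptotically reflects them
about degree $n$ and changes their sign.

\begin{lemma}
\label{lem:reflect}
Let $r>1$. There are $C=C(r)$ and $n_0=n_0(w,r)$ such that
\[
\sum_{j\ge1}r^{-j}\nrm{L_n\pi_{n+j}+\pi_{n-j}}\le C(\delta_n+r^{-n/2}),
\qquad n\ge n_0 .
\]
\end{lemma}

\begin{proof}
Take $n\ge2$ so large that $\delta_n\le1/4$ and $12\delta_n\le\eta_r$. By
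\eqref{eq:fJ}, the coefficient vector of $L_n\pi_{n+j}$, in the natural order,
is $\vv_j=\pi_{n+j}(\mJ_n)\ve_0$. We have $\vv_{-1}=\ve_{n-1}$ and $\vv_0=0$, so
\eqref{eq:3term} gives $\vv_1=-(\beta_n/\beta_{n+1})\ve_{n-1}$. Put
$\vu_j=\ve_{n-j}$ for $1\le j\le n$, and $\vu_j=0$ for $j=0$ and $j>n$. We must
estimate $\vd_j=\vv_j+\vu_j$. Note that $\vd_0=0$ and $|\vd_1|\le8\delta_n$.

For $1\le j\le n/2$,
\begin{align*}
\vu_{j+1}-2\mJ_n\vu_j+\vu_{j-1}
={}&(1-2\beta_{n-j})\vu_{j+1}-2\alpha_{n-j}\vu_j\\
&+(1-2\beta_{n-j+1})\vu_{j-1},
\end{align*}
which has norm at most $6\delta_n$. For $j>n/2$ the left side has norm at most
$4$. Combining these bounds with \eqref{eq:defect} and $|\vv_j|\le|\vd_j|+1$, we
get
\[
|\vd_{j+1}-2\mJ_n\vd_j+\vd_{j-1}|\le12\delta_n(|\vd_j|+|\vd_{j-1}|)+h_j,
\qquad j\ge1,
\]
where $h_j=30\delta_n$ for $j\le n/2$ and $h_j=30\delta_n+4$ for $j>n/2$.
Lemma~\ref{lem:recurrence} now gives the result.
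\end{proof}

\section{Error Estimates}
\label{sec:error}
We begin with a two-sided estimate for the pseudospectral error. Its constants
involve neither $A$ nor $N$.

\begin{theorem}[Pseudospectral Error Formula]
\label{thm:pseudo}
Let $r>1$. There are $C=C(r)$ and $n_0=n_0(w,r)$ such that the following holds
for $n\ge n_0$. If $x:[-1,1]\to\RR^N$ is continuous and
$M_n\equiv\sup_{j\ge0}r^jE_{n+j}$ is finite, then
\begin{equation}
\label{eq:formula}
\left|\,\nrm{x-x_{p,n}}-\sqrt{E_n^2+E_{n+1}^2}\,\right|
\le C(\delta_n+r^{-n/2})M_n .
\end{equation}
In particular, this applies to the solution of \eqref{eq:main} whenever
$1<r<\rho^\ast$.
\end{theorem}

\begin{proof}
We have $|\vc_{n+j}|\le r^{-j}M_n$. By \eqref{eq:growth}, used with $\sqrt r$ in
place of $r$, the Fourier series of $x$ converges uniformly. Its sum is
continuous and equals $x$ almost everywhere, hence everywhere. We may thus apply
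$L_n$ term by term. Since $L_n$ fixes $\PP_{n-1}$ and $L_n\pi_n=0$,
\[
x-x_{p,n}=\sum_{j\ge0}\vc_{n+j}\pi_{n+j}+\sum_{j=1}^n\vc_{n+j}\pi_{n-j}
-\sum_{j\ge1}\vc_{n+j}(L_n\pi_{n+j}+\pi_{n-j}).
\]
By Lemma~\ref{lem:reflect}, the last sum has norm at most
$C(\delta_n+r^{-n/2})M_n$. The first two sums are orthogonal, and together they
have squared norm $E_n^2+E_{n+1}^2-E_{2n+1}^2$. Finally,
$E_{2n+1}\le r^{-n-1}M_n$.
\end{proof}

\begin{corollary}
\label{cor:liminf}
If $x$ is analytic and not a polynomial, then
\[
\liminf_{n\to\infty}\frac{\nrm{x-x_{p,n}}}{E_n}
\le\sqrt{1+(\rho^\ast)^{-2}}<\sqrt2 .
\]
\end{corollary}

\begin{proof}
Let $1<r<\rho^\ast$. The positive sequence $r^nE_n$ tends to zero, so infinitely
many of its terms are at least as large as all later ones. For those $n$ we have
$M_n=E_n$ and $E_{n+1}\le E_n/r$. Apply \eqref{eq:formula} and let
$r\to\rho^\ast$.
\end{proof}

The lower limit cannot be replaced by an upper limit, even for entire $x$.
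Indeed, $L_n$ is unbounded on polynomials in the $L^2$ norm. We can therefore
choose successively integers $n_k$, larger than the degrees of
$p_1,\dots,p_{k-1}$, and nonzero polynomials $p_k$ with
$\nrm{p_k-L_{n_k}p_k}\ge k\nrm{p_k}$. Rescale them so that $x=\sum p_k$ is
entire and $\sum_{l>k}\nrm{p_l}_\infty\le\nrm{p_k}$. Then
$E_{n_k}\le2\nrm{p_k}$, while $\nrm{x-x_{p,n_k}}\ge(k-2)\nrm{p_k}$.

To control all $n$, we use the following decay condition: for some $r>1$ and
$C$,
\begin{equation}
\label{eq:decay}
0<E_{n+j}\le Cr^{-j}E_n\qquad\text{for all large $n$ and all }j\ge0 .
\end{equation}

\begin{lemma}
\label{lem:decay}
Condition \eqref{eq:decay} holds in each of the following cases.
\begin{enumerate}
\item[(i)] $\rho^\ast<\infty$, and $x$ is meromorphic in $\cE_{\rho'}$ for some
$\rho'>\rho^\ast$.
\item[(ii)] $N=1$ and $x(s)=\int_{z_0}^\infty(z-s)^{-1}d\sigma(z)$, where
$z_0>1$ and $\sigma$ is a nonzero positive measure with
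$\int z^{-1}d\sigma(z)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $1<r<\rho^\ast$. After decreasing $\rho'$, we may assume that all poles
of $x$ in $\cE_{\rho'}$ lie on the boundary of $\cE_{\rho^\ast}$. There is at
least one, and there are finitely many. Write $x=\phi+\psi$, where $\phi$ is the
sum of the principal parts and $\psi$ is analytic in $\cE_{\rho'}$. Then $\phi$
belongs to the finite dimensional space $V=\{p/q:p\in\PP_{d-1}\}$, where $q$ is
a fixed scalar polynomial of degree $d$ with zeros on that boundary.

The polynomial $q(\phi-L_n\phi)$ has degree at most $n+d-1$ and vanishes at the
zeros of $\pi_n$. This gives the classical remainder formula
\begin{equation}
\label{eq:remainder}
\phi-L_n\phi=\pi_nf_n,\qquad f_n\in V .
\end{equation}
In particular, $E_k(\phi)=E_k(\pi_nf_n)$ for $k\ge n$. By \eqref{eq:tailprod},
and \eqref{eq:bernstein} applied to a basis of $V$,
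\[
E_{n+j}(\phi)\le Cr^{-j}\nrm{f_n}_\infty .
\]
Since $V$ is finite dimensional, the map $f\mapsto(\hat f_0,\dots,\hat f_m)$ is
injective on $V$ for some $m$. By Lemma~\ref{lem:entries} it is the limit of the
linear maps $f\mapsto(\ip{f\pi_n\pi_{n+j}})_{j=0}^m$. Hence, for large $n$,
\[
E_n(\phi)\ge c\nrm{f_n}_\infty .
\]

It remains to show that $\psi$ is negligible. Let $z$ be a pole of $\phi$ and
$l$ its order. By \eqref{eq:remainder}, the coefficient of $(s-z)^{-l}$ in the
Laurent series of $f_n$ is that of $\phi$ divided by $\pi_n(z)$. This
coefficient is a bounded linear function on $V$, so
$\nrm{f_n}_\infty\ge c/|\pi_n(z)|$. Choose $\rho^\ast<\rho_1<\rho_2<\rho'$.
Bernstein's inequality and \eqref{eq:growth} give $|\pi_n(z)|\le C\rho_1^n$.
Therefore
\[
E_{n+j}(\psi)\le C\rho_2^{-n-j}\le C(\rho_1/\rho_2)^nr^{-j}\nrm{f_n}_\infty .
\]
The triangle inequality now gives $E_n(x)\ge c\nrm{f_n}_\infty>0$ and
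$E_{n+j}(x)\le Cr^{-j}\nrm{f_n}_\infty$ for large $n$, as needed.

(ii) The function $x$ is a positive superposition of the $g_t$ with
$0<t\le t_0$, where $z_0=(t_0+t_0^{-1})/2$ and $t_0<1$. For these $t$ we have
$g_t\ge(1-t_0)/(1+t_0)$ on $[-1,1]$, and $\pi_n(z)>0$. By
\eqref{eq:polebound}, $\ip{g_t\pi_n}>0$ and
$|\ip{g_t\pi_{n+j}}|\le Ct_0^j\ip{g_t\pi_n}$, with $C$ depending only on $t_0$.
Integration gives $\vc_n>0$ and $|\vc_{n+j}|\le Ct_0^j\vc_n$. This implies
\eqref{eq:decay} with $r=1/t_0$.
\end{proof}

\begin{theorem}[Pseudospectral Quasi-Optimality]
\label{thm:sqrt2}
Suppose that the solution $x$ satisfies \eqref{eq:decay}, as it does when $A$
and $b$ are rational and $x$ is not a polynomial. Then
\[
\nrm{x-x_{p,n}}=\bigl(1+O(\delta_n+r^{-n/2})\bigr)\sqrt{E_n^2+E_{n+1}^2}.
\]
Consequently $\nrm{x-x_{p,n}}\le(\sqrt2+o(1))\nrm{x-y_n}$ for every sequence
$y_n\in\PP_{n-1}$, including any sequence of Galerkin approximations. The
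constant $\sqrt2$ cannot be reduced.
\end{theorem}

\begin{proof}
Condition \eqref{eq:decay} gives $M_n\le CE_n$, so the formula follows from
Theorem~\ref{thm:pseudo}. The inequality follows from
$E_{n+1}\le E_n\le\nrm{x-y_n}$. For sharpness, take an even weight and
$x=1/(4-s^2)$. For odd $n$ we have $\vc_n=0$, and thus $E_{n+1}=E_n$.
\end{proof}

We next ask whether other points, or a better use of the computed values, could
reduce the error. An \emph{$n$-solve method} is a deterministic rule that
evaluates $x$ at $n$ points of $[-1,1]$ and returns a function in $L^2$. Each
point may depend on the earlier values. The output may depend nonlinearly on the
values and need not be a polynomial. The rule has no other access to $A$ and
$b$. For $\rho>1$, let
\[
\cK_n(\rho)=\{x:[-1,1]\to\RR^N\text{ analytic}\;:\;E_k(x)\le\rho^{-k}
\text{ for all }k\ge n\}.
\]
The worst error of the exact truncation $P_n$ on this class is $\rho^{-n}$.

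\begin{theorem}[Optimality of the Pseudospectral Method]
\label{thm:optimal}
Fix $\rho>1$ and $N\ge1$. Let $e_n$ be the infimum, over all $n$-solve methods,
of the worst $L^2$ error on $\cK_n(\rho)$. Then
\[
\lim_{n\to\infty}\rho^ne_n
=\lim_{n\to\infty}\rho^n\sup_{x\in\cK_n(\rho)}\nrm{x-x_{p,n}}
=\sqrt{1+\rho^{-2}} .
\]
\end{theorem}

\begin{proof}
The pseudospectral method is an $n$-solve method. Theorem~\ref{thm:pseudo} with
$r=\rho$ and $M_n\le\rho^{-n}$ bounds its worst error by
$(\sqrt{1+\rho^{-2}}+o(1))\rho^{-n}$. It remains to prove a matching lower bound
for an arbitrary sequence of $n$-solve methods.

Let $\omega_n$ be a real polynomial of degree $n$ whose zeros are the points
that the $n$th method chooses for $x=0$. If $f\in\cK_n(\rho)$ vanishes at these
points, then the method returns the same output for $f$ and $-f$, so its worst
error is at least $\nrm{f}$. We construct a scalar $f$; for $N>1$, multiply it
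by a unit vector.

Fix $0<\tau<1/\rho$ and put $t=\ii\tau$. The pole $z$ of $g_t$ is not real, so
$\omega_n(z)\ne0$. By Lemma~\ref{lem:pole}, for large $n$ we can rescale
$\omega_n$ by a real factor and choose a complex $\chi_n$ with $|\chi_n|=1$ so
that
\[
F_n=\chi_ng_t\omega_n\qquad\text{satisfies}\qquad\ip{F_n\pi_n}=1+\ii .
\]
The same lemma gives $\ip{F_n\pi_{n+j}}=(1+\ii)\mu_{n,j}$ for $j\geq0$. The real
and imaginary parts of $(1+\ii)t^j$ both have modulus $\tau^j$. Since
$|\mu_{n,j}|\le C\tau^j$ and $\rho\tau<1$, dominated convergence shows that
\begin{equation}
\label{eq:fooltail}
\sup_{j\ge0}\rho^jE_{n+j}(f_n)\to(1-\tau^2)^{-1/2}
\end{equation}
both for $f_n=\mathrm{Re}\,F_n$ and for $f_n=\mathrm{Im}\,F_n$. We claim that
\begin{equation}
\label{eq:foolnorm}
\liminf_{n\to\infty}\nrm{F_n}^2\ge2\,\frac{1+\tau^2}{1-\tau^2}.
\end{equation}
Granting this, let $f_n$ be whichever of the two parts has the larger norm.
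Multiply it by $\rho^{-n}$ and divide it by the supremum in
\eqref{eq:fooltail}. The result belongs to $\cK_n(\rho)$, vanishes at the sample
points, and has norm at least $(\sqrt{1+\tau^2}-o(1))\rho^{-n}$. Letting
$\tau\to1/\rho$ proves the theorem.

To prove \eqref{eq:foolnorm}, we may assume that the lower limit is finite and
pass to a subsequence that attains it. Since $|g_t|$ is bounded below on
$[-1,1]$, the norms $\nrm{\omega_n}$ are bounded. Along a further subsequence,
$\ip{\omega_n\pi_{n-k}}\to u_k$ for every $k\ge0$, where $(u_k)$ is real and
square summable. By Lemma~\ref{lem:entries}, \eqref{eq:polebound}, and dominated
convergence,
\[
\ip{g_t\omega_n\pi_{n+j}}\to\sum_{k\ge0}u_kt^{|j+k|},\qquad j\in\mathbb{Z}.
\]
Put $u(\zeta)=\sum_ku_k\zeta^k$. The case $j=0$ gives $|u(t)|^2=2$. Bessel's
inequality, Fatou's lemma, and Parseval's identity give
\[
\lim\nrm{F_n}^2\ge\sum_{j\in\mathbb{Z}}\Bigl|\sum_{k\ge0}u_kt^{|j+k|}\Bigr|^2
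=\frac1{2\pi}\int_0^{2\pi}|u(e^{\ii\theta})|^2|g_t(\cos\theta)|^2\,d\theta .
\]
For $t=\ii\tau$ and $\zeta=e^{\ii\theta}$ we have
$|g_t(\cos\theta)|=(1+\tau^2)/|1+\tau^2\zeta^2|$. The right side above thus
equals $(1+\tau^2)^2\sum_kv_k^2$, where the $v_k$ are the real Taylor
coefficients of $v(\zeta)=u(\zeta)/(1+\tau^2\zeta^2)$. The real part of
$v(\ii\tau)$ involves only the even coefficients, and its imaginary part only
the odd ones. Applying the Cauchy--Schwarz inequality to each part gives
$|v(\ii\tau)|^2\le(1-\tau^4)^{-1}\sum_kv_k^2$. Hence
\[
2=|u(\ii\tau)|^2=(1-\tau^4)^2|v(\ii\tau)|^2\le(1-\tau^4)\sum_kv_k^2,
\]
and \eqref{eq:foolnorm} follows.
\end{proof}

We turn to the Galerkin method. For fixed $A$, let $\Gamma_n$ be the supremum of
$\nrm{x-x_{g,n}}/E_n$ over all analytic $b$ for which $E_n>0$. Put
$\Gamma_n=\infty$ if $\mG_n$ is singular.

\begin{theorem}[Galerkin Error Formula]
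\label{thm:galerkin}
If the operator $\mT$ in \eqref{eq:THB} is invertible, then
\begin{equation}
\label{eq:galformula}
\nrm{x-x_{g,n}}^2=E_n^2+\|\mT^{-1}\mB\vc^{(n)}\|^2+o(1)E_n^2
\end{equation}
uniformly in $b$, and $\Gamma_n\to(1+\|\mT^{-1}\mB\|^2)^{1/2}$. If $\mT$ is not
invertible, then $\Gamma_n\to\infty$. In both cases the limit is independent of
the weight.
\end{theorem}

\begin{proof}
Suppose that $\mG_n$ is nonsingular, and let $\vd$ list the coefficients of
$P_nx-x_{g,n}$ in reverse order. Equation \eqref{eq:galerkin} says that
$\mG_n\vd+\mB_n\vc^{(n)}=0$. By orthogonality,
\[
\nrm{x-x_{g,n}}^2=E_n^2+\|\mG_n^{-1}\mB_n\vc^{(n)}\|^2 .
\]
Every finitely supported sequence is the tail $\vc^{(n)}$ of some polynomial
$x$, so $\Gamma_n^2=1+\|\mG_n^{-1}\mB_n\|^2$. If $\mT$ is invertible, both
assertions follow from \eqref{eq:GB}.

Otherwise, by Theorem~\ref{thm:connections}, there are $y_n\in\PP_{n-1}$ with
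$\nrm{y_n}=1$ and $\epsilon_n\equiv\|P_n(A^Ty_n)\|\to0$. Testing
\eqref{eq:galerkin} against $y_n$ gives, for any $x$ and any Galerkin
approximation to it,
\begin{equation}
\label{eq:test}
\ip{(A^Ty_n)^Tx}=\ip{(P_n(A^Ty_n))^Tx_{g,n}} .
\end{equation}
Take $x=A^Ty_n$. Its norm lies between $\|A^{-1}\|_\infty^{-1}$ and
$\nrm{A}_\infty$, so $0<E_n\le\nrm{A}_\infty$ for large $n$. If $\mG_n$ is
nonsingular, \eqref{eq:test} gives $\nrm{x}^2\le\epsilon_n\nrm{x_{g,n}}$. Hence
$\Gamma_n\to\infty$.
\end{proof}

Growth of $\Gamma_n$ does not by itself rule out convergence for each analytic
$b$. The next theorem shows that convergence does fail for at least one weight.
It thereby gives the exact hypothesis on $A$ for the estimate
in~\cite[Theorem~5.2]{CGI}.

\begin{theorem}[Convergence of the Galerkin Method]
\label{thm:iff}
Let $A$ be analytic and nonsingular on $[-1,1]$.
\begin{enumerate}
\item[(i)] If $\mT$ is invertible, then for every weight that is positive almost
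everywhere and every analytic $b$, the approximation $x_{g,n}$ exists and is
unique for all large $n$, and $\nrm{x-x_{g,n}}=O(\rho^{-n})$ for
$1<\rho<\rho^\ast$.
\item[(ii)] If $\mT$ is not invertible and $w=\frac2\pi\sqrt{1-s^2}$, then there
are an analytic $b$ with rational solution $x$, and constants $c>0$ and $R>1$,
with the following property. For every large $n$, either \eqref{eq:galerkin} has
no solution, or all its solutions satisfy $\nrm{x_{g,n}}\ge cR^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorems~\ref{thm:connections} and~\ref{thm:galerkin}.

For (ii), note that $\mT=\mS+\mH$ is a compact perturbation of an invertible
operator. By the Fredholm alternative there is a nonzero
$\vv=(\vv_0,\vv_1,\dots)\in\ell^2$ with $\mT^T\vv=0$. Choose $q_0<1$ so that the
$k$th cosine coefficients of $A$ and $A^{-1}$ are $O(q_0^{|k|})$. The $j$th block
of $\mH^T\vv$ is then $O(q_0^j)$, and the $(i,j)$ block of $\mS^{-1}$ is
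$O(q_0^{|i-j|})$. From $\vv=-(\mS^T)^{-1}\mH^T\vv$ we obtain
$|\vv_i|\le C(i+1)q_0^i$.

Put $\vh=\mB^T\vv$. Deleting the first block of $\vh$ leaves
$\mH^T\vv=-\mS^T\vv\ne0$, so $\vh\ne0$. Fix $q\in(q_0,1)$. The power series
$\sum_jt^j\vh_j$ converges for $|t|<1$ and is not identically zero. We can
therefore choose $t\in(q,1)$ such that $\xi\equiv\sum_jt^j\vh_j\ne0$. For our
weight $\pi_k=U_k$. Define
\[
x=\xi\sum_{k\ge0}t^k\pi_k=\frac{\xi}{1-2ts+t^2},\qquad b=Ax,\qquad
y_n=\sum_{i<n}\vv_i\pi_{n-1-i}.
\]
In this basis multiplication by $A$ has blocks $\hat A_{k-l}-\hat A_{k+l+2}$.
Using the decay of $\hat A_k$ and $\vv_i$, we find that, uniformly in $k\ge0$,
\begin{align*}
\ip{A^Ty_n\pi_k}&=\sum_{i<n}(\hat A_{k-n+1+i}-\hat A_{k+n+1-i})^T\vv_i\\
&=\sum_{i\ge0}\hat A_{k-n+1+i}^T\vv_i+O(q^nq_0^k).
\end{align*}
The last sum is block $n-1-k$ of $\mT^T\vv=0$ when $k<n$, and it is $\vh_{k-n}$
when $k\ge n$. Consequently
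\[
\|P_n(A^Ty_n)\|=O(q^n),\qquad\ip{(A^Ty_n)^Tx}=t^n|\xi|^2+O(q^n).
\]
Identity \eqref{eq:test} holds for every solution of \eqref{eq:galerkin}. It
gives the conclusion with $R=t/q$.
\end{proof}

The operator $\mT$ is invertible when $A$ has degree at most one, since then
$\mT=\mS$. It is also invertible when $A+A^T$ is definite on $[-1,1]$, since
$\mT+\mT^T$ is then definite and bounded away from zero. This includes every
real scalar equation.

\section{Examples}
\label{sec:examples}
Both examples can be solved without numerical computation. We fix $0<t<1$ and
put $z=(t+t^{-1})/2>1$. The only singularity of $x$ is a pole at $z$, so
$\rho^\ast=1/t$.

\subsection{A Symmetric $2\times2$ Equation}
Consider
\[
\begin{bmatrix}1&2s\\2s&4s^2-1\end{bmatrix}x(s)
=\begin{bmatrix}g_t(s)\\0\end{bmatrix},\qquad
x(s)=g_t(s)\begin{bmatrix}1-4s^2\\2s\end{bmatrix}.
\]
The determinant is $-1$ for all $s$. Let $\gamma_k=\ip{g_t\pi_k}$, which is
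positive by \eqref{eq:polebound}. For $k\ge2$ we have
$\vc_k=\gamma_k(1-4z^2,2z)^T$. Lemma~\ref{lem:pole} gives $E_{n+1}/E_n\to t$, so
by Theorem~\ref{thm:sqrt2} the pseudospectral error is asymptotic to
$\sqrt{1+t^2}\,E_n$ for every admissible weight.

Let $\vy_0,\vy_1\in\RR^n$ hold the coefficients of the two components of
$x_{g,n}$, and let $\vf=(\gamma_0,\dots,\gamma_{n-1})^T$. The Galerkin equations
are
\[
\vy_0+2\mJ_n\vy_1=\vf,\qquad
2\mJ_n\vy_0+(4\mJ_n^2+4\beta_n^2\ve_{n-1}\ve_{n-1}^T-\mI)\vy_1=0 .
\]
Eliminate $\vy_0$ and take the last row. For an even weight and $n\ge2$, this
gives
\[
(1-4\beta_n^2)\,\ve_{n-1}^T\vy_1=2\beta_{n-1}\gamma_{n-2}\ne0 .
\]
For the Chebyshev weights of both kinds, $\beta_n=1/2$ when $n\ge2$. The
Galerkin equations then have no solution for any $n\ge2$. For the Legendre
weight, $1-4\beta_n^2=-1/(4n^2-1)$, while $|\vc_{n-1}|$ and $E_n$ are
$O(\gamma_{n-2})$. The Galerkin error is therefore at least $cn^2E_n$ for large
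$n$.

\subsection{A Positive Scalar Equation}
Now let $(z-s)^mx(s)=1$, with $m\ge1$. Here $\mT$ is invertible. The function
$f_n$ in \eqref{eq:remainder} is the principal part of $x/\pi_n$ at $z$, namely
\[
f_n(s)=\frac1{\pi_n(z)}\sum_{l=1}^m\frac{\sigma_{m-l}}{(z-s)^l},
\]
where $\sigma_k$ is the complete homogeneous symmetric polynomial of degree $k$
in the $n$ numbers $1/(z-\lambda_i)$. These numbers lie between $1/(z+1)$ and
$1/(z-1)$, so $\sigma_k$ has exact order $n^k$. Thus $f_n$ is a positive
multiple of $g_t+O(1/n)$, uniformly on $[-1,1]$. By Lemmas~\ref{lem:entries}
and~\ref{lem:pole}, $\vc^{(n)}/E_n$ converges in $\ell^2$ to
$\sqrt{1-t^2}\,\vu$, where $\vu=(t^j)_{j\ge0}$.

To evaluate \eqref{eq:galformula}, put $\zeta=e^{\ii\theta}$. Then
$A(\cos\theta)$ is a constant multiple of $(1-t\zeta)^m(1-t/\zeta)^m$. Consider
\[
\varphi(\zeta)=\frac{(1-t^2)^m}{(1-t\zeta)(1-t/\zeta)^m}
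=\sum_{j\in\mathbb{Z}}\varphi_j\zeta^j .
\]
We have $\varphi_j=t^j$ for $j\ge0$, and $A(\cos\theta)\varphi(\zeta)$ contains
no negative powers of $\zeta$. The second property says that
$(\varphi_{-1},\varphi_{-2},\dots)=-\mT^{-1}\mB\vu$. Therefore
\begin{align*}
\nrm{\vu}^2+\|\mT^{-1}\mB\vu\|^2=\sum_j\varphi_j^2
&=(1-t^2)^{2m}\sum_{k\ge0}\binom{k+m}{m}^2t^{2k}\\
&=\frac1{1-t^2}\sum_{j=0}^m\binom mj^2t^{2j},
\end{align*}
where the last step is Euler's transformation of the hypergeometric series. For
every admissible weight we conclude that
\[
\frac{\nrm{x-x_{p,n}}^2}{E_n^2}\to1+t^2,\qquad
\frac{\nrm{x-x_{g,n}}^2}{E_n^2}\to\sum_{j=0}^m\binom mj^2t^{2j}
\ge\frac{(1+t)^{2m}}{m+1}.
\]
The limits agree for $m=1$. The Galerkin limit grows exponentially with $m$,
while the pseudospectral limit does not change. For $z=5/4$ and $m=8$, the
limiting ratios of error to $E_n$ are about $11.72$ and $1.118$, respectively.

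\section{Summary and Conclusions}
For one parameter and a weight that is positive almost everywhere, the order of
truncation matters in a way that can be computed. The Galerkin and
pseudospectral matrices differ asymptotically by a Hankel operator that depends
only on $A$.

For rational problems, and more generally under the decay condition
\eqref{eq:decay}, the $L^2$ error of the pseudospectral method is asymptotically
at most $\sqrt2$ times that of any polynomial of the same degree. On the classes
$\cK_n(\rho)$, its asymptotic worst-case constant is the smallest possible for
$n$ solves. The Galerkin method can improve on it by at most that factor
$\sqrt2$ in the rational case. It can also be worse by an arbitrarily large
factor, even for a positive scalar equation, and it converges for all admissible
weights and analytic right hand sides exactly when $\mT$ is invertible.

These conclusions concern the $L^2$ norm and the limit $n\to\infty$. For
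symmetric positive definite $A$, the Galerkin approximation remains optimal in
the energy norm. We have not treated several parameters, or measures whose
support has gaps.

\begin{thebibliography}{99}

\bibitem{Amsel24}
{\sc N.~Amsel, T.~Chen, A.~Greenbaum, C.~Musco, and C.~Musco}, {\em Nearly
optimal approximation of matrix functions by the Lanczos method}, in Advances in
Neural Information Processing Systems, 2024; arXiv:2303.03358.

\bibitem{Babuska04}
{\sc I.~Babu\v{s}ka, R.~Tempone, and G.~E. Zouraris}, {\em Galerkin finite
element approximations of stochastic elliptic partial differential equations},
SIAM J. Numer. Anal., 42 (2004), pp.~800--825.

\bibitem{BS99}
{\sc A.~B\"ottcher and B.~Silbermann}, {\em Introduction to Large Truncated
Toeplitz Matrices}, Springer, New York, 1999.

\bibitem{CP26}
{\sc T.~Chen and D.~Persson}, {\em Optimal near-optimality bounds for the
Lanczos method for matrix functions}, arXiv:2608.07160, 2026.

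\bibitem{CGI}
{\sc P.~G. Constantine, D.~F. Gleich, and G.~Iaccarino}, {\em Spectral methods
for parameterized matrix equations}, arXiv:0904.2040, 2009.

\bibitem{CGI2}
{\sc P.~G. Constantine, D.~F. Gleich, and G.~Iaccarino}, {\em Factorizing the
stochastic Galerkin system}, arXiv:1006.3053, 2010.

\bibitem{DKU23}
{\sc M.~Dolbeault, D.~Krieg, and M.~Ullrich}, {\em A sharp upper bound for
sampling numbers in $L_2$}, Appl. Comput. Harmon. Anal., 63 (2023),
pp.~113--134.

\bibitem{ET37}
{\sc P.~Erd\H{o}s and P.~Tur\'an}, {\em On interpolation.~I}, Ann. of Math., 38
(1937), pp.~142--155.

\bibitem{Ghanem91}
{\sc R.~G. Ghanem and P.~D. Spanos}, {\em Stochastic Finite Elements: A Spectral
Approach}, Springer, New York, 1991.

\bibitem{MNT85}
{\sc A.~M\'at\'e, P.~Nevai, and V.~Totik}, {\em Asymptotics for the ratio of
leading coefficients of orthonormal polynomials on the unit circle}, Constr.
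Approx., 1 (1985), pp.~63--69.

\bibitem{Nevai79}
{\sc P.~Nevai}, {\em Orthogonal Polynomials}, Mem. Amer. Math. Soc., no.~213,
1979.

\bibitem{NW08}
{\sc E.~Novak and H.~Wo\'zniakowski}, {\em Tractability of Multivariate
Problems, Volume~I}, European Mathematical Society, Z\"urich, 2008.

\bibitem{Pulch17}
{\sc R.~Pulch and F.~Augustin}, {\em Stability preservation in stochastic
Galerkin projections of dynamical systems}, arXiv:1708.00958, 2017.

\bibitem{Rakhmanov83}
{\sc E.~A. Rakhmanov}, {\em On the asymptotics of the ratio of orthogonal
polynomials.~II}, Math. USSR-Sb., 46 (1983), pp.~105--117.

\bibitem{Schweitzer25}
{\sc M.~Schweitzer}, {\em Near instance optimality of the Lanczos method for
Stieltjes and related matrix functions}, SIAM J. Matrix Anal. Appl., 46 (2025).

\bibitem{Trefethen13}
{\sc L.~N. Trefethen}, {\em Approximation Theory and Approximation Practice},
SIAM, Philadelphia, 2013.

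\bibitem{Widom76}
{\sc H.~Widom}, {\em Asymptotic behavior of block Toeplitz matrices and
determinants.~II}, Adv. Math., 21 (1976), pp.~1--29.

\bibitem{Xiu05}
{\sc D.~Xiu and J.~S. Hesthaven}, {\em High-order collocation methods for
differential equations with random inputs}, SIAM J. Sci. Comput., 27 (2005),
pp.~1118--1139.

\end{thebibliography}

\end{document}
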